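# A Square-Root Occam's Razor for Learning Hamiltonians and Quantum Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the evolution time needed to learn a Hamiltonian in terms of the square root of the length of its description. Suppose that a traceless $n$-qubit Hamiltonian of norm at most $\Lambda$ has a $K$-bit description in an arbitrary known format. Then all of its Pauli coefficients can be estimated to error $\epsilon$ in total evolution time $\sqrt{Kn}\,\mathrm{polylog}(n\Lambda/\epsilon)/\epsilon$, without time reversal. No locality, sparsity or linear parametrization is assumed. The value of $K$ need not be known, and the estimates remain correct when no short description exists.

With time reversal, any $L\ge2$ normalized linear functionals of a Hamiltonian from a known family of size $2^K$ can be estimated in time $O(\min\{K,\sqrt{K\log L},\Lambda\log L/\epsilon\}/\epsilon)$. For $L\ge K^2$ and large $K$ and $\Lambda/\epsilon$, this is optimal up to a constant in the worst case over families and functionals.

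We also determine the worst-case cost of learning the structure of a quantum walk, up to logarithmic factors. For $\log N\le K\le N^2$, identifying an unweighted $N$-vertex graph from a known family of size $2^K$ takes walk time $\widetilde\Theta(\sqrt{NK})$, with or without time reversal.

All bounds count evolution time only. The algorithms use ancillas and arbitrarily fast control, and they are not computationally efficient in general.

## 1 Introduction

Hamiltonian learning asks for a classical description of $H$, given the ability to run $e^{-iHt}$. Its basic resource is the total evolution time, and the best possible dependence on the error is the Heisenberg limit $1/\epsilon$. The standard algorithms that reach this limit at polynomial cost assume that $H$ has few terms in a fixed operator basis [2–6]. Many simple Hamiltonians are not of this kind. Conjugating a local Hamiltonian by a polynomial-size circuit, for example, can give an operator with a short description and exponentially many Pauli terms.

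Castaneda and Wiebe [1] proposed treating $H$ as a vector. Their pseudo-Choi state is a superposition of a reference state and $(H\otimes I)|\Phi\rangle$, where $|\Phi\rangle$ is maximally entangled. They gave two ways to extract $L$ coefficients from it, each to error $\epsilon$. Classical shadows take evolution time $\widetilde O(\|H\|\log L/\epsilon^2)$, and quantum mean estimation takes $\widetilde O(\sqrt L/\epsilon)$. The first method handles exponentially many coefficients and the second is Heisenberg-limited. Both use backward evolution. Castaneda and Wiebe asked whether backward evolution can be avoided, suggested learning the structure of quantum walks, and raised the general question of which models can be learned efficiently.

We show that a short description of any kind is enough to obtain both advantages together, using only forward evolution. The cost depends on the square root of the description length and polylogarithmically on the number of coefficients.

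The square root arises from balancing two stages. If $H$ lies in a family of size $2^K$, a coarse model $\hat H$ at distance $\eta$ from $H$ can be found in time about $K/\eta$. We then stop using the family and run shadow tomography on the residual $H-\hat H$. Because the residual is weak, this takes time about $\eta\log L/\epsilon^2$. The two costs meet at $\eta=\epsilon\sqrt{K/\log L}$, which can be far larger than $\epsilon$.

With time reversal, both stages can use pseudo-Choi states of the residual. Without it, the Frobenius norm that governs these states cannot even be certified at the Heisenberg limit [7, 8]. We therefore construct a forward-only resource state whose cost is governed by the normalized trace norm. Quantum walks need a further argument, because matrix entries correspond to observables of large operator norm. There we learn the graph one vertex at a time, so that the unknown part is always a star.

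Section 2 states the problems and results. Section 3 treats learning with time reversal, Section 4 treats forward evolution, and Section 5 treats quantum walks. Section 6 proves the lower bounds. Applications and prior work are in Section 7, robustness is discussed in Section 8, and Section 9 concludes.

## 2 Problem Statements and Summary of Results

For a $d\times d$ matrix $A$, let $\tau(A)=\mathrm{Tr}(A)/d$ and $\|A\|_p=\tau(|A|^p)^{1/p}$, and let $\|A\|$ be the operator norm. Thus $\|A\|_1\le\|A\|_2\le\|A\|$. We write $|A\rangle=(A\otimes I)|\Phi\rangle$, so that $\langle A|B\rangle=\tau(A^\dagger B)$. Logarithms have base 2. Throughout, $K\ge1$, $0<\epsilon\le\Lambda$ and $0<\delta\le1/3$.

**Definition 1 (Access Models).** A *forward* algorithm may apply $e^{-iHt}$ for any $t>0$, interleaved with arbitrary known operations on the system and ancillas. An algorithm *with time reversal* may also take $t<0$. Its *evolution time* is the sum of all $|t|$.

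**Definition 2 (Hamiltonian Shadow Problem).** Let $H$ be an unknown traceless Hermitian matrix with $\|H\|\le\Lambda$, where $\Lambda$ is known. Given Hermitian matrices $O_1,\dots,O_L$, estimate every $\tau(O_jH)$ to error $\epsilon$, with total failure probability at most $\delta$.

When the $O_j$ are the Pauli operators, this asks for all coefficients of $H$.

**Definition 3 (Description Scheme).** A description scheme is any known map $x\mapsto H_x$ from a set of nonempty binary strings to traceless Hermitian matrices of norm at most $\Lambda$. The length of $x$ is $|x|$.

**Definition 4 (Quantum Walk Learning Problem).** Let $A$ be the adjacency matrix of an unknown simple, unweighted graph $G$ on $[N]=\{1,\dots,N\}$, with $N\ge2$. Given access to $e^{-iAt}$, output $G$ with failure probability at most $\delta$.

### 2.1 Main Results

The first theorem makes no structural promise about $H$. The description scheme affects only the cost.

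**Theorem 5 (Solving the Hamiltonian Shadow Problem via Forward Evolution).** Fix a description scheme and observables with $\|O_j\|\le1$. Let $\ell=\log(2L)$ if the $O_j$ are pairwise orthogonal, and $\ell=\log^4(2L)$ otherwise. There is a forward algorithm with the following guarantee. For every $H$, with probability at least $1-\delta$, it estimates all $\tau(O_jH)$ to error $\epsilon$ and uses evolution time
$$
\widetilde O\left(\inf_x\left\{\frac{\sqrt{\ell\,|x|}}{\epsilon}+\frac{\ell\,\|H-H_x\|_1}{\epsilon^2}\right\}\right).
$$
Here $\widetilde O$ hides powers of $\kappa=\log(4\ell\Lambda/(\epsilon\delta))$.

For the Pauli operators on $n$ qubits, $\ell=O(n)$. A $K$-bit description therefore gives time $\widetilde O(\sqrt{Kn}/\epsilon)$.

Time reversal removes the hidden logarithms and permits a larger set of observables.

**Theorem 6 (Solving the Hamiltonian Shadow Problem with Time Reversal).** Suppose that $H$ lies in a known family of size at most $2^K$ and that $\|O_j\|_2\le1$. Put $K'=K+\log(1/\delta)$ and $\ell'=\log(2L/\delta)$. With time reversal, the Hamiltonian Shadow Problem can be solved in evolution time
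$$
O\left(\frac1\epsilon\min\left\{K',\ \sqrt{K'\ell'},\ \frac{\Lambda\ell'}{\epsilon}\right\}\right).\tag{1}
$$
If the $O_j$ are traceless and orthonormal, time $O(\sqrt K\log(2K/\delta)/\epsilon)$ also suffices, whatever the value of $L$.

**Theorem 7 (Solving the Quantum Walk Learning Problem via Forward Evolution).** Fix any probability distribution $\mu$ on graphs on $[N]$, and let $K(G)=1+\log(1/\mu(G))$. There is a forward algorithm that, for every $G$, with probability at least $1-\delta$, outputs $G$ and uses evolution time
$$
O\left(\sqrt{N\,K(G)}\,\log^3(N/\delta)\right).
$$

Taking $\mu$ uniform on a family of size $2^K$ gives $\widetilde O(\sqrt{NK})$.

**Theorem 8 (Lower Bounds).** There is a constant $C$ such that the following hold for $\delta=1/3$, even with time reversal.

(a) If $K\ge C$, $\Lambda/\epsilon\ge C$ and $L\ge K^2$, there are a family of at most $2^K$ Hamiltonians and $L$ observables with $\|O_j\|\le1$ that require evolution time
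$$
\Omega\left(\frac1\epsilon\min\left\{K,\ \sqrt{K\log L},\ \frac{\Lambda\log L}{\epsilon}\right\}\right).
$$

(b) If $C\le K\le2^{n-1}$ and $\Lambda\ge3\epsilon\sqrt K$, there is a family of at most $2^K$ Hamiltonians on $n$ qubits for which estimating all Pauli coefficients requires time $\Omega(\sqrt K/\epsilon)$.

(c) If $N\ge C$ and $\log N\le K\le N^2$, there is a family of at most $2^K$ graphs for which the Quantum Walk Learning Problem requires time $\Omega(\sqrt{NK/\log N})$. For $K\ge N$ the bound improves to $\Omega(\sqrt{NK})$.

These results have two limits. The upper bounds do not control the number of gates or the length of the shortest evolution; the algorithms search over the family, and Theorem 5 uses a collective measurement obtained from a minimax argument. The lower bounds concern the worst family of a given size, and particular families can be easier.

## 3 Learning from Pseudo-Choi States of the Residual

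### 3.1 Control and Classical Shadows

We use two known tools. The first is standard in Hamiltonian reshaping and controlization [2, 4, 9].

**Lemma 9 (Control).** Let $W_k$ be known unitaries on the system and an ancilla, let $p_k$ be probabilities, and let $H'$ be a known Hermitian operator. Evolution for time $t$ under
$$
H'+\sum_kp_k\,W_k(I\otimes H)W_k^\dagger
$$
can be approximated arbitrarily well using forward evolution time $t$. With time reversal, the $p_k$ may be real numbers with $\sum_k|p_k|=1$. In particular, for traceless $H$ and known $\hat H$, controlled-$e^{-it(H-\hat H)}$ costs forward time $t$.

*Proof.* The first two claims follow from the Lie product formula. For the last, take $W_k=|0\rangle\langle0|\otimes P_k+|1\rangle\langle1|\otimes I$, with $P_k$ uniform over the $d^2$ Weyl operators. The average is $|1\rangle\langle1|\otimes H$. Take $H'=-|1\rangle\langle1|\otimes\hat H$. ∎

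These constructions can be nested. Their errors can be made arbitrarily small at no cost in evolution time, so we treat them as exact.

**Lemma 10 (Clifford Shadows [10]).** Let $A_1,\dots,A_m$ be Hermitian with $\mathrm{Tr}(A_j^2)\le2$. Then $O(\log(2m/\delta)/\xi^2)$ copies of a state suffice to estimate all their expectations to error $\xi\le1$, with failure probability at most $\delta$.

### 3.2 Finding a Coarse Model

The first stage has the same form in both access models. Let $\mathcal D\ni0$ be a set of possible inputs in a normed space, all of norm at most $\Lambda$. Let $\mathcal C\subseteq\mathcal D$ have size at most $2^K$.

**Lemma 11 (Coarse Learning).** Let $\eta>0$ and $0\le\chi\le\eta/4$. Suppose that for every centre $\hat z\in\mathcal C\cup\{0\}$ and radius $\rho\in[\eta,2\Lambda]$, we can prepare a pure state $\psi(z)$, a known function of the input $z$, in time at most $\Gamma/\rho$. Suppose also that for all $z,z'\in\mathcal D$ within distance $2\rho$ of $\hat z$:

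1. if $\|z-z'\|\ge\rho/4$, then $\psi(z)$ and $\psi(z')$ have trace distance at least $1/25$;
2. if $\|z-z'\|\le\chi$, then they have trace distance at most $1/100$.

Then there is an algorithm that outputs $\hat z\in\mathcal C\cup\{0\}$ in time $O(\Gamma(K+\log(1/\delta))/\eta)$ on every input. If $z$ is within $\chi$ of $\mathcal C$, then $\|z-\hat z\|\le\eta$ with probability at least $1-\delta$.

*Proof.* Let $m\ge0$ be the least integer with $2^m\eta\ge\Lambda$. Start from $\hat z=0$ and run one round for each radius $\rho=2^i\eta$, with $i=m,\dots,1$. We maintain the invariant $\|z-\hat z\|\le\rho$.

The candidates in a round are the members of $\mathcal C$ within $2\rho$ of $\hat z$. Use Lemma 10 to estimate $|\langle\psi(z')|\psi(z)\rangle|^2$ for every candidate $z'$, to error $10^{-4}$ and with failure probability $2^{-i}\delta$. Replace $\hat z$ by a candidate $z''$ with the largest estimate. If there are no candidates, keep $\hat z$.

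Suppose that $z^*\in\mathcal C$ is within $\chi$ of $z$. Then $z^*$ is a candidate, and by condition 2 its squared overlap is at least $1-10^{-4}$. The squared overlap of $z''$ is therefore at least $1-3\cdot10^{-4}$. The trace distance between $\psi(z'')$ and $\psi(z^*)$ is at most $(1+\sqrt3)/100<1/25$. Condition 1 gives $\|z''-z^*\|<\rho/4$, so $\|z-z''\|\le\rho/2$, as required.

Round $i$ takes time $O(\Gamma(K+\log(1/\delta)+i)/(2^i\eta))$. Summing over $i$ proves the bound. ∎

### 3.3 Evolution Time Upper Bound

Let $|\star\rangle$ be a known unit vector. Let $\mathcal V$ be a real vector space of vectors orthogonal to $|\star\rangle$, with real inner products. The *star Hamiltonian* of $z\in\mathcal V$ is
$$
S_z=|z\rangle\langle\star|+|\star\rangle\langle z|.
$$

**Proposition 12 (Learning a Star).** Suppose that evolution under $S_z-S_{\hat z}$ for time $t$ costs $t$, for any known $\hat z\in\mathcal V$. Let $z$ lie in a known set $\mathcal C\subset\mathcal V$ of at most $2^K$ vectors of norm at most $\Lambda$. Let $o_1,\dots,o_L\in\mathcal V$ have norm at most 1.

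Then all $\langle o_j|z\rangle$ can be estimated to error $\epsilon$, with failure probability $\delta$, in the time (1). If the $o_j$ are orthonormal, time $O(\sqrt K\log(2K/\delta)/\epsilon)$ suffices. The time bounds hold even if the promise $z\in\mathcal C$ is false.

*Proof.* Evolve $|\star\rangle$ under $S_z-S_{\hat z}$ for time $t$. With $u=t(z-\hat z)$ and $\theta=\|u\|$, the result is
$$
|\psi(u)\rangle=\cos\theta\,|\star\rangle-i\,\frac{\sin\theta}{\theta}\,|u\rangle.\tag{2}
$$
This is a pseudo-Choi state of the residual, with $|\star\rangle$ as its reference.

*First stage.* Apart from the factor $-i$, the map (2) is the exponential map of the real unit sphere at $|\star\rangle$. On the ball $\|u\|\le1/2$, its differential has singular values in $[0.95,1]$ and its image is a geodesically convex cap. The angle between $\psi(u)$ and $\psi(u')$ therefore lies between $0.95\|u-u'\|$ and $\|u-u'\|\le1$. Their trace distance is the sine of this angle, which is at least $\frac34\|u-u'\|$.

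With $t=1/(4\rho)$, Lemma 11 applies with $\Gamma=1/4$ and $\chi=0$. We obtain $\|z-\hat z\|\le\eta$ in time $O(K'/\eta)$.

*Second stage.* Suppose that $\eta\ge\epsilon$, and take $t=1/(4\eta)$. The decoding operators
$$
A_0=|\star\rangle\langle\star|,\qquad A_j=i|\star\rangle\langle o_j|-i|o_j\rangle\langle\star|
$$
have expectations $\cos^2\theta$ and $(\sin2\theta/\theta)\langle o_j|u\rangle$ in the state (2). For $\theta\le1/4$, the factor $\theta/\sin2\theta$ is a bounded Lipschitz function of $\cos^2\theta$. Estimating these expectations to a small constant times $t\epsilon$ therefore determines every $\langle o_j|z\rangle$ to error $\epsilon$. By Lemma 10, this takes time $O(\ell'\eta/\epsilon^2)$.

The three terms of (1) come from three choices of $\eta$.

- With $\eta=\epsilon$, the second stage is unnecessary.
- With $\eta=\epsilon\sqrt{K'/\ell'}$, the stages balance. This choice is needed only when $K'\ge\ell'$.
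- With $\eta=\Lambda$, the first stage is unnecessary.

For orthonormal $o_j$, take $\eta=\epsilon\sqrt K$. At most $K$ indices satisfy $|\langle o_j|z-\hat z\rangle|\ge\epsilon$. Measuring (2) in a basis that contains the $o_j$ returns each such index with probability $\Omega(1/K)$, so $O(K\log(2K/\delta))$ copies reveal all of them. Run the second stage on the indices seen, and output $\langle o_j|\hat z\rangle$ for the others. Each step takes time $O(\sqrt K\log(2K/\delta)/\epsilon)$. ∎

*Proof of Theorem 6.* Let $V=2|\Phi\rangle\langle\Phi|-I$. Since $H$ is traceless,
$$
\tfrac12(H\otimes I)-\tfrac12V(H\otimes I)V=|H\rangle\langle\Phi|+|\Phi\rangle\langle H|.
$$
By Lemma 9, time reversal provides this star Hamiltonian at unit cost. Apply Proposition 12 with $|\star\rangle=|\Phi\rangle$, with $\mathcal V$ the traceless Hermitian matrices, and with $o_j$ the traceless part of $O_j$. ∎

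## 4 Learning from Forward Time Evolution

### 4.1 Generating the Resource State

In this section $R=H-\hat H$ is a traceless residual with $\|R\|\le2\Lambda$. By Lemma 9, forward time $2t$ prepares
$$
|\phi_t(R)\rangle=\frac12\sum_{a,b\in\{0,1\}}|a\rangle|b\rangle\otimes|e^{-i(a+b)tR}\rangle.
$$
A residual of small trace norm may still have a few large eigenvalues, so a single value of $t$ does not suffice. Our resource state spends equal time at every dyadic scale. Its decoder is a telescoping sum, as in multilevel Monte Carlo [11].

**Lemma 13 (Forward Resource State).** Let $0<s\le\min\{\eta,\Lambda\}$ and $J=\lceil\log(2\Lambda/s)\rceil$. There is a pure state $\Psi_{\eta,s}(R)$, prepared in forward time $T_\Psi=O(J^2\eta/s^2)$, with two properties.

(a) For every Hermitian $O$ with $\|O\|\le1$, there is a measurement, independent of $R$, that estimates $\tau(OR)$ to error $s$ with probability at least $9/10$ whenever $\|R\|_1\le\eta$.

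(b) The states $\Psi_{\eta,s}(R)$ and $\Psi_{\eta,s}(R')$ have trace distance at most $\sqrt{2T_\Psi\|R-R'\|_1}$.

*Proof.* Put $t_j=2^{-j}/\eta$ and $m=\lceil80(J+1)\eta^2/s^2\rceil$. Define
$$
\Psi_{\eta,s}(R)=\bigotimes_{j=0}^J\phi_{t_j}(R)^{\otimes2^jm}.
$$
Its preparation takes time $T_\Psi=2(J+1)m/\eta$.

(a) Trace out the second half of $|\Phi\rangle$ in $\phi_t(R)$. The result is a uniform mixture over an eigenbasis of $R$. For an eigenvector with eigenvalue $\lambda$, each control qubit is in the state $(|0\rangle+e^{-i\lambda t}|1\rangle)/\sqrt2$, which has $\langle X\rangle=\cos\lambda t$ and $\langle Y\rangle=-\sin\lambda t$.

On the two control qubits and the system, use the decoding operators
$$
D_0=-\frac1{t_0}\,Y\otimes I\otimes O,\qquad D_j=-\frac1{t_j}\,Y\otimes(I-X)\otimes O\quad(j\ge1).
$$
The double-angle formula gives
$$
\frac{\sin\lambda t_0}{t_0}+\sum_{j=1}^J\frac{\sin(\lambda t_j)(1-\cos\lambda t_j)}{t_j}=\frac{\sin\lambda t_J}{t_J}.
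$$
Taking the expectation of $D_j$ in $\phi_{t_j}(R)$, we get $\sum_j\langle D_j\rangle=\tau(O\sin(Rt_J))/t_J$. Every eigenvalue satisfies $|\lambda|t_J\le s/\eta\le1$. This sum therefore differs from $\tau(OR)$ by at most $\|R\|_1(s/\eta)^2/6\le s/6$.

For $j\ge1$, the relations $(I-X)^2=2(I-X)$ and $1-\cos y\le|y|$ give
$$
\langle D_j^2\rangle\le\frac2{t_j^2}\,\tau(I-\cos Rt_j)\le\frac{2\eta}{t_j}.
$$
Also $\langle D_0^2\rangle\le1/t_0^2=\eta/t_0$.

Measure $D_j$ on every copy at level $j$, average within each level, and add the averages. Each level contributes variance at most $2\eta/(t_j2^jm)=2\eta^2/m$. By Chebyshev's inequality, the sum deviates from its mean by more than $s/2$ with probability at most $1/10$.

(b) Duhamel's formula gives $\|e^{-itR}-e^{-itR'}\|_1\le t\|R-R'\|_1$. Hence
$$
|1-\langle\phi_t(R)|\phi_t(R')\rangle|\le t\|R-R'\|_1.
$$
These errors are subadditive over tensor products, so the overlap of the two resource states is within $T_\Psi\|R-R'\|_1$ of 1. The bound on the trace distance follows. ∎

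The same time scales let us check that the residual is small.

**Lemma 14 (Testing the Residual).** There is a forward test that accepts if $\|R\|_1\le\eta$ and rejects if $\|R\|_1\ge20\eta$, each with probability at least $1-\delta$. It takes time $O(\log(2+\Lambda/\eta)\log(1/\delta)/\eta)$.

*Proof.* Let $J=\max\{0,\lceil\log(\Lambda/\eta)\rceil\}$ and $t_j=2^{-j}/\eta$. Put
$$
g(\lambda)=\sum_{j=0}^J\frac{1-\cos\lambda t_j}{t_j}.
$$
Each term is at most $\min\{\lambda^2t_j/2,\,2/t_j\}$. Summing two geometric series gives $g(\lambda)\le4|\lambda|$. If $\eta<|\lambda|\le2\Lambda$, some $j$ has $1<|\lambda|t_j\le2$, and that term is at least $0.45|\lambda|$. Thus $g(\lambda)\ge0.45(|\lambda|-\eta)$ on the spectrum of $R$.

For each $j$, run $2^jm$ Hadamard tests of $e^{-iRt_j}$ on the maximally mixed state. The number of outcomes $-1$ is a sum of independent Bernoulli variables with mean $m\,\tau(g(R))/(2\eta)$. This mean is at most $2m$ in the first case and at least $4m$ in the second. Accept if the count is at most $3m$. By Chernoff bounds, $m=O(\log(1/\delta))$ suffices. The total time is $(J+1)m/\eta$. ∎

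### 4.2 Shadow Tomography of the Resource State

The state in Lemma 13 does not depend on $O$, but its decoding measurement does. The operators $D_j$ have large Hilbert–Schmidt norm, so Lemma 10 does not apply. We use the following lemma instead.

**Lemma 15 (Simultaneous Estimation).** Let $\{\sigma_x\}_{x\in\mathcal X}$ be states on a finite-dimensional space. Let $f_1,\dots,f_L:\mathcal X\to[-F,F]$, and let $0<s\le F$ and $B\ge1$. Assume that:

- for each $j$, some measurement estimates $f_j(x)$ from $\sigma_x$ to error $s$, with probability at least $9/10$ for every $x$;
- for each $x$, at most $B$ indices satisfy $|f_j(x)|\ge s$.

Let $r$ be an integer with $4^r\ge12BF/(s\delta)$. Then a single measurement on $O(r(r+\log L))$ copies of $\sigma_x$ estimates all $f_j(x)$ to error $67rs$, with probability at least $1-\delta$ for every $x$.

The proof iterates the pretty good measurement against a minimax prior. To our knowledge, this method is due to Jeronimo, Huang and Liu [12], who used it for dimension-free shadow tomography. Appendix A proves the version needed here, including its dependence on $B$.

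### 4.3 Evolution Time Upper Bound

> **Algorithm 1: ForwardShadows**
>
> For $i=0,1,2,\dots$, set $\eta_i=2^i\epsilon/\sqrt\ell$ and $\mathcal C_i=\{H_x:|x|\le4^i\}$, and do the following.
>
> 1. If $\eta_i\ge\Lambda$, set $\hat H=0$ and go to step 4.
> 2. Run Lemma 11 in the norm $\|\cdot\|_1$, with family $\mathcal C_i$ and target $\eta_i$, using the states $\Psi_{2\rho,\rho/10}$. Call the output $\hat H$.
> 3. Run Lemma 14 on $R=H-\hat H$ with parameter $\eta_i$. If it rejects, continue with the next $i$.
> 4. If $20\eta_i\le\epsilon$, output the values $\tau(O_j\hat H)$ and stop.
> 5. Otherwise, apply Lemma 15 to $\Psi_{20\eta_i,s}(H-\hat H)$, with $s=\epsilon/(67r)$. Add $\tau(O_j\hat H)$ to the $j$th estimate, output the results and stop.

*Proof of Theorem 5.* There are $O(\kappa)$ rounds. Run each subroutine with failure probability $\delta'=\Theta(\delta/\kappa)$, so that all of them meet their guarantees with probability at least $1-\delta$. We condition on this event.

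*Step 2.* For $\rho\in[\eta_i,2\Lambda]$, the state $\Psi_{2\rho,\rho/10}$ costs at most $\Gamma/\rho$, where $\Gamma=\Theta(\kappa^2)$.

Consider residuals $R,R'$ of trace norm at most $2\rho$, with $\|R-R'\|_1\ge\rho/4$. For $O=\mathrm{sign}(R-R')$, the values $\tau(OR)$ and $\tau(OR')$ differ by at least $\rho/4$. This exceeds twice the accuracy $\rho/10$. By Lemma 13(a), the two resource states have trace distance at least $0.8$, which proves condition 1 of Lemma 11.

By Lemma 13(b), condition 2 holds with $\chi_i=\eta_i/(2\cdot10^4\,\Gamma)$. Steps 2 and 3 together take time
$$
O(\kappa^2(4^i+\kappa)/\eta_i)=O(\kappa^3\,2^i\sqrt\ell/\epsilon).
$$

*Steps 4 and 5.* Whenever step 4 is reached, $\|H-\hat H\|_1\le20\eta_i$. Any output in step 4 is therefore correct.

In step 5, let $\mathcal X$ consist of all traceless Hermitian $R$ with $\|R\|\le2\Lambda$ and $\|R\|_1\le20\eta_i$. Take $f_j(R)=\tau(O_jR)$ and $F=2\Lambda$. Lemma 13(a) supplies the individual measurements.

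We can always take $B=L$. Then $r=O(\kappa+\log L)$ satisfies the condition of Lemma 15 with $s=\epsilon/(67r)$. For pairwise orthogonal observables, Bessel's inequality allows $B=4\Lambda^2/s^2$, and then $r=O(\kappa)$ suffices. In both cases $r^3(r+\log L)=O(\kappa^4\ell)$ and $J=O(\kappa)$. Step 5 is thus correct and takes time
$$
O\left(r(r+\log L)\,\frac{J^2\eta_i}{s^2}\right)=O(\kappa^6\,2^i\sqrt\ell/\epsilon).
$$

*Stopping.* Fix a description $x$. If $4^i\ge|x|$ and $\chi_i\ge\|H-H_x\|_1$, step 2 returns $\hat H$ with $\|H-\hat H\|_1\le\eta_i$, and step 3 accepts. The last round therefore satisfies
$$
2^i=O\left(\sqrt{|x|}+\kappa^2\sqrt\ell\,\|H-H_x\|_1/\epsilon\right).
$$
The round costs form a geometric series, which gives the stated bound. ∎

## 5 Learning the Graph of a Quantum Walk

The entry $A_{uv}$ corresponds to the observable $\sqrt{N/2}\,(|u\rangle\langle v|+|v\rangle\langle u|)$. This has unit $\|\cdot\|_2$ norm, so Theorem 6 learns a graph in time $\widetilde O(\sqrt{NK})$ with time reversal. Its operator norm is $\sqrt{N/2}$, so Theorem 5 would lose a factor of $\sqrt N$. We avoid this loss by using the fact that the entries are 0 or 1.

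Call $a_v=(A_{1v},\dots,A_{v-1,v})$ the *row* of $v$. If the first $v-1$ rows are known, the unknown part of the graph on $[v]$ is a star centred at $v$. As in Kothari's oracle identification algorithm [13], we predict the remaining rows and search for the first mistake.

Our check of a row is reliable only when all earlier rows are correct. Rows after the first mistake can disturb the search, and we cannot reverse their evolution. The next lemma shows that one reliable marked item is enough.

**Lemma 16 (Testing a Prefix).** Let $\hat A$ be a known adjacency matrix that agrees with $A$ on $[k]$, and let $1\le p\le N-k$. There is a forward test that always accepts if they agree on $[k+p]$, and otherwise rejects with probability at least $1-\delta$. It takes time $O(\sqrt p\log N\log(1/\delta))$.

*Proof.* Let $R=A-\hat A$. We isolate a wrong entry by random subsampling, following Valiant and Vazirani [14]. Choose $i$ uniformly from $\{0,\dots,\lceil\log N\rceil\}$, and include each vertex in a set $S$ independently with probability $2^{-i}$.

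For $k<v\le k+p$, let $\Pi_v$ project onto the vertices $\{v\}\cup(S\cap[v-1])$. On an index register and the walker, define
$$
W=\sum_v|v\rangle\langle v|\otimes e^{-i\pi\Pi_vR\Pi_v},\qquad|\alpha\rangle=\frac1{\sqrt p}\sum_v|v,v\rangle,\qquad Q=(2|\alpha\rangle\langle\alpha|-I)W.
$$
All states that we use lie in $\bigoplus_v|v\rangle\otimes\mathrm{ran}\,\Pi_v$. On this subspace, the generator of $W$ equals the average of $I\otimes R$ and its conjugate by $\sum_v|v\rangle\langle v|\otimes(2\Pi_v-I)$. By Lemma 9, controlled-$W$ costs forward time $\pi$.

Let $m=\lceil2\sqrt p\rceil$. Choose $j$ uniformly from $[m]$, run a Hadamard test of $Q^j$ on $|\alpha\rangle$, and reject on outcome $-1$. If the prefix is correct, then $Q|\alpha\rangle=|\alpha\rangle$ and the test accepts.

Otherwise, let $v$ be the first wrong row, and let it have $h\ge1$ wrong entries. When $1/(2h)<2^{-i}\le1/h$, the set $S$ contains exactly one of the corresponding vertices with probability at least $1/(2e)$. This event therefore has probability $\Omega(1/\log N)$ overall. When it occurs,
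$$
\Pi_vR\Pi_v=\pm(|u\rangle\langle v|+|v\rangle\langle u|)
$$
for some $u$. Hence $\langle v,v|W=-\langle v,v|$. Since $\langle\alpha|Q=\langle\alpha|W$, we obtain
$$
\langle v,v|Q-\langle v,v|=\frac2{\sqrt p}\langle\alpha|Q.
$$
Apply this identity to $Q^{j-1}|\alpha\rangle$ and sum over $j$. The left side telescopes, so
$$
\left|\sum_{j=1}^m\langle\alpha|Q^j|\alpha\rangle\right|\le\sqrt p\le\frac m2.
$$
This holds however $W$ acts on the later rows. The Hadamard test therefore rejects with probability at least $1/4$. Repeating the whole procedure $O(\log N\log(1/\delta))$ times proves the lemma. ∎

Replace $\mu$ by its average with the uniform distribution. Then $\log(1/\mu(G))\le\min\{K(G),N^2\}$, where $K(G)$ still refers to the original distribution.

> **Algorithm 2: LearnWalk**
>
> Start with $k=1$. While $k<N$, do the following.
>
> 1. Keep the first $k$ rows. Predict each later row as a most likely row under $\mu$, given the known and predicted rows before it. Call the resulting graph $\hat A$.
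> 2. Use Lemma 16, with doubling followed by binary search, to find the first wrong row $v$. If there is none, output $\hat A$ and stop.
> 3. For $b=1,2,4,\dots$, up to $2N^2$, let $\mathcal C_b$ be the set of rows for $v$ whose probability given $a_1,\dots,a_{v-1}$ is at least $2^{-b}$. Apply Proposition 12 with this family, the coordinate vectors and error $1/3$. Round the result to bits, and check it by Lemma 16 with $p=1$. Keep the first row that passes.
> 4. Set $k=v$.
>
> Output the graph with the rows found.

*Proof of Theorem 7.* There are $O(N\log N)$ subroutine calls. Give each failure probability $\Theta(\delta/N^2)$, and condition on all of them meeting their guarantees.

In step 3, let $\Pi$ project onto $[v]$. Averaging $A$ with its conjugate by $2\Pi-I$ confines the walk to $[v]$. Subtracting the known edges inside $[v-1]$ leaves the star Hamiltonian with $|\star\rangle=|v\rangle$ and $z=a_v$. Thus Proposition 12 applies using forward evolution only. Wrong rows fail the check, and the true row is found once it belongs to $\mathcal C_b$. The output is therefore $G$.

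To bound the time, put
$$
h_v=\log\frac1{\mu(a_v\mid a_1,\dots,a_{v-1})},\qquad\text{so that}\qquad\sum_vh_v\le K(G).
$$
Let $v_1<\dots<v_E$ be the wrong rows found, and let $v_0=1$. At each of them, the true row differs from a most likely row, so $h_{v_i}\ge1$. Hence $E\le\min\{N,K(G)\}$.

Finding $v_i$ takes time $O(\sqrt{v_i-v_{i-1}}\log^3(N/\delta))$. Step 3 stops at some $b\le2h_{v_i}$ and takes time $O(\sqrt{h_{v_i}}\log^2(N/\delta))$. The final search takes at most $O(\sqrt N\log^3(N/\delta))$. By Cauchy–Schwarz,
$$
\sum_i\sqrt{v_i-v_{i-1}}\le\sqrt{EN}\le\sqrt{NK(G)},\qquad\sum_i\sqrt{h_{v_i}}\le\sqrt{E\,K(G)}\le\sqrt{NK(G)}.
$$
Adding these costs proves the theorem. ∎

## 6 Lower Bounds

Consider an algorithm that uses time at most $T$ on every branch. Defer its measurements and align its branches by elapsed evolution time. It becomes a sequence of known unitaries and evolutions $\exp(-it\,\Theta\otimes H)$ of total length $T$. Each $\Theta$ acts on the workspace and has eigenvalues in $\{0,\pm1\}$. For a forward algorithm, $\Theta$ is a projector.

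The following lemma adapts the dimension count of Farhi, Goldstone, Gutmann and Sipser [15] to continuous time.

**Lemma 17 (Counting Bound).** Let $H_x=H_\circ+\sum_{i=1}^Mx_iG_i$ for $x\in\mathcal X\subseteq\{\pm1\}^M$. Suppose that $M$ is sufficiently large, $|\mathcal X|\ge2^{M/8}$, and $\|H_x-H_\circ\|\le w$ on $\mathcal X$. Identifying $x$ with probability $2/3$ requires time $\Omega(M/w)$.

*Proof.* Expand the final state $\psi_x$ in a Dyson series in $H_x-H_\circ$. Its $k$th term is a vector-valued polynomial of degree at most $k$ in $x$, with norm at most $(wT)^k/k!$.

Let $q=\lfloor M/100\rfloor$ and suppose that $wT\le q/6$. The terms with $k>q$ have total norm at most $2^{-q}$. The others lie in a fixed subspace of dimension at most $\sum_{k\le q}\binom Mk\le2^{0.081M}$. Let $P$ project onto this subspace. For any measurement $\{E_x\}$,
$$
\langle\psi_x|E_x|\psi_x\rangle\le2\,\mathrm{Tr}(E_xP)+2\cdot4^{-q}.
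$$
The average success probability is at most $2\cdot2^{0.081M}/|\mathcal X|+2\cdot4^{-q}$, which is less than $2/3$. ∎

*Proof of Theorem 8.* For (a) and (b), the Gilbert–Varshamov bound gives a code $\mathcal X\subseteq\{\pm1\}^M$ with minimum distance at least $M/4$ and size at least $2^{M/8}$. Use the family $H_x=w\,Z\otimes\mathrm{diag}(x)$.

(a) Let $g_0=\lfloor(\log L)/16\rfloor$. Let $M$ be the largest power of two not exceeding $\min\{K,\,g_0\Lambda^2/(36\epsilon^2)\}$. Put $g=\min\{g_0,M/4\}$ and $w=6\epsilon\sqrt{M/g}$, so that $w\le\Lambda$.

Fix $z\in\{0,\pm1\}^M$ with at least $M/4$ nonzero entries. Partition its support into $g$ groups, each of size at least $M/(8g)$. By the Paley–Zygmund inequality, a sum of $h$ random signs is at least $\sqrt h/2$ with probability at least $1/16$. A random sign vector $o$ therefore satisfies $o\cdot z\ge\sqrt{Mg/32}$ with probability at least $16^{-g}\ge L^{-1/4}$.

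Since $3^M\exp(-L^{3/4})<1$, there are sign vectors $o_1,\dots,o_L$ such that every such $z$ satisfies this inequality for some $o_j$. Take $O_j=Z\otimes\mathrm{diag}(o_j)$. For distinct $x,x'\in\mathcal X$, some $j$ then has
$$
\tau(O_j(H_x-H_{x'}))\ge\frac{2w}M\sqrt{Mg/32}>2\epsilon.
$$
The estimates thus identify $x$. Lemma 17 gives $T=\Omega(\sqrt{Mg}/\epsilon)$, and substituting $M$ and $g$ gives the stated minimum.

(b) Let $M$ be the largest power of two not exceeding $K$, and let $w=3\epsilon\sqrt M$. Extend $H_x$ to $n$ qubits by identities. For distinct codewords, $\|H_x-H_{x'}\|_2\ge w$, and this difference has at most $M$ Pauli terms. Some coefficient therefore differs by at least $3\epsilon$. Lemma 17 gives $T=\Omega(\sqrt M/\epsilon)$.

(c) Suppose first that $K\ge N$. Put $b=\min\{\lfloor K/N\rfloor,\lfloor N/2\rfloor\}$, and consider subgraphs of $\lfloor N/(2b)\rfloor$ disjoint complete bipartite graphs with sides of size $b$. There are $M$ possible edges, where $Nb/4\le M\le K$. Encode their presence by signs.

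A random $b\times b$ sign matrix has norm $O(\sqrt b)$ with probability at least $3/4$ [16]. Keep only the patterns that satisfy this bound in every block. At least $(3/2)^M$ patterns remain, and Lemma 17 applies with $w=O(\sqrt b)$. It gives $T=\Omega(N\sqrt b)=\Omega(\sqrt{NK})$.

For $K<N$, we use the adversary method [17]. Let $m=\lfloor K/\log N\rfloor$ and fix a matching with $\lfloor N/2\rfloor$ edges. Take the graphs consisting of $m$ or $m-1$ of these edges. There are at most $N^m\le2^K$ of them.

Choose a uniform $m$-set $x$ and a uniform edge $e\in x$, and let $y=x\setminus\{e\}$. If $\Pi_e$ projects onto the endpoints of $e$, then
$$
\left|\frac d{dt}\langle\psi_x|\psi_y\rangle\right|\le\|\Pi_e\psi_x\|\,\|\Pi_e\psi_y\|.
$$
The $\Pi_e$ are mutually orthogonal. Given $x$, the edge $e$ is uniform over $m$ choices. Given $y$, it is uniform over $\Omega(N)$ choices. By Cauchy–Schwarz, the right side has expectation $O(1/\sqrt{mN})$. Every overlap must fall from 1 to modulus at most $\sqrt{8/9}$, so $T=\Omega(\sqrt{mN})$. ∎

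The operator-norm condition in Theorem 5 and the restriction to unweighted graphs in Theorem 7 cannot simply be dropped. Separations of this kind are known [7, 8, 18]. We give a short proof for a family of polynomial size.

**Proposition 18 (Weighted Walks).** Consider $H=w|v\rangle\langle v|$, with unknown $v\in[N]$ and unknown $w\in[1,2]\cap\frac1N\mathbb Z$. Distinguishing such an $H$ from $0$ with probability $2/3$ takes forward time $\Omega(N)$. With time reversal, $O(\sqrt N\log N)$ suffices.

*Proof.* For the upper bound, apply Theorem 6 to the traceless parts, with $O_v=\sqrt N|v\rangle\langle v|$ and $\epsilon=1/(5\sqrt N)$.

For the lower bound, let $\psi_0(t)$ be the state when $H=0$, and let $\Pi=|v\rangle\langle v|$. Choose $v$ so that $\int_0^T\|\Pi\psi_0(t)\|^2dt\le T/N$. Let $\psi_w$ be the state under $w\Pi$, and put $g(w)=\langle\psi_0(T)|\psi_w(T)\rangle$. This function is entire. Since $\Theta\succeq0$, it is bounded by 1 on the lower half-plane.

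At $w=-i$, the squared norm of the state decreases at rate $2\|\Theta\Pi\psi_{-i}\|^2$, so $\int_0^T\|\Theta\Pi\psi_{-i}\|^2dt\le1/2$. The derivative of the overlap is $-\langle\psi_0|\Theta\Pi|\psi_{-i}\rangle$. Cauchy–Schwarz gives $|1-g(-i)|\le\sqrt{T/(2N)}$.

At the allowed weights, success requires $|g(w)|\le\sqrt{8/9}<0.95$. On the real line, $g$ is $T$-Lipschitz. The Poisson formula, whose integrand here is nonnegative, now gives
$$
\sqrt{\frac T{2N}}\ge\frac1\pi\int_{\mathbb R}\frac{1-\mathrm{Re}\,g(w)}{1+w^2}\,dw\ge\frac{0.05-T/N}{5\pi}.
$$
Hence $T=\Omega(N)$. ∎

## 7 Applications

### 7.1 Nonlinear Models

**Corollary 19.** Let $H(\theta)$ be a known family of traceless Hamiltonians of norm at most $\Lambda$, indexed by a subset of $[0,1]^M$. Suppose that $\|H(\theta)-H(\theta')\|_1\le\gamma\|\theta-\theta'\|_\infty$. For observables and $\ell$ as in Theorem 5, the Hamiltonian Shadow Problem on this family can be solved in forward time
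$$
\widetilde O\left(\sqrt{M\ell\log(2+\gamma/\epsilon)}\,/\epsilon\right).
$$

*Proof.* Divide $[0,1]^M$ into cubes of side $\epsilon/(\gamma\sqrt\ell)$, and choose one allowed parameter from each cube that contains one. These parameters have descriptions of length $O(M\log(2+\gamma\sqrt\ell/\epsilon))$. The second term in Theorem 5 is then at most $\sqrt\ell/\epsilon$. ∎

For a linear combination of $M$ orthonormal Hermitian unitaries, error $\epsilon/\sqrt M$ per coefficient gives 2-norm error $\epsilon$ in time $\widetilde O(M/\epsilon)$. This matches the evolution time of the mean-estimation algorithm in [1], without backward evolution.

For a nonlinear example, let
$$
H=U\Big(\sum_{m=1}^Mc_mP_m\Big)U^\dagger.
$$
Here the $P_m$ are unknown non-identity Pauli operators of weight at most $k$, the coefficients satisfy $|c_m|\le1$, and $U$ is an unknown circuit of $q\ge1$ two-qubit gates. Rounding the gates and coefficients gives a sufficiently accurate description of $O((q+kM)\log(2nqM/\epsilon))$ bits, for $\epsilon\le1$. All Pauli coefficients of $H$ can therefore be learned in forward time $\sqrt{n(q+kM)}/\epsilon$, up to logarithmic factors.

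### 7.2 Graph Families

Choosing $\mu$ as a mixture over families gives a single algorithm with all of the following bounds.

| Unknown graph | Forward walk time |
|---|---|
| Arbitrary | $\widetilde O(N^{3/2})$ |
| At most $m\ge1$ edges | $\widetilde O(\sqrt{Nm})$ |
| Planar, or an interval graph of any density | $\widetilde O(N)$ |
| Adjacency computed by a Boolean circuit of size $S$ | $\widetilde O(\sqrt{NS})$ |

### 7.3 Prior Work

The closest works are those of Castaneda and Wiebe [1] and Zhao [4]. Pseudo-Choi states and their decoding by Clifford shadows come from [1]. Zhao applied them to residual Hamiltonians and learned $M$-sparse Hamiltonians in time $\widetilde O(M/\epsilon)$ with time reversal. Repeatedly subtracting an estimate to reach the Heisenberg limit also appears in [3]. Section 3 uses these ideas and adds the balance between coarse learning over an arbitrary family and shadow tomography of the residual.

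Without time reversal, Abbas et al. [5] obtain time $\widetilde O(M/\epsilon)$ for $M$-sparse Hamiltonians; see also [6]. For arbitrary Hamiltonians, Caro [19] and Zhao [4] give forward algorithms with $\epsilon^{-4}$ dependence. He et al. [20] reach $1/\epsilon$ at a cost polynomial in the Hilbert-space dimension. Covering arguments have also been used to learn unitaries of bounded gate complexity, with costs roughly linear in the number of gates [21]. We are not aware of an earlier bound on evolution time that is both Heisenberg-limited and sublinear in the description length for an arbitrary family.

Exact quantum learning of an arbitrary Boolean family was studied by Servedio and Gortler [22], and Kothari [13] found the optimal worst-case bound. Applied to adjacency matrices, his result gives $\widetilde O(N\sqrt K)$ entry queries. Algorithm 2 borrows its strategy of searching for the first wrong prediction. Earlier work on identifying quantum walks addresses identifiability from restricted access [23] and estimation of tunnelling amplitudes [24].

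## 8 Robustness

Castaneda and Wiebe also consider an under-specified model, in which the true Hamiltonian contains an unknown extra term. Suppose that $H=H_x+\chi E$, where $E$ is arbitrary and $\tau(E^2)=1$. Then $\|H-H_x\|_1\le|\chi|$. Theorem 5 estimates the requested functionals of the true $H$ in time
$$
\widetilde O\left(\frac{\sqrt{\ell|x|}}\epsilon+\frac{\ell|\chi|}{\epsilon^2}\right).
$$
The accuracy remains $\epsilon$, and $\chi$ need not be known. The time bound keeps its order as long as $|\chi|\le\epsilon\sqrt{|x|/\ell}$. The model error may therefore be much larger than the requested precision.

The algorithm also reports how well its model fits. If it stops in round $i$, then $\|H-\hat H\|_1\le20\eta_i$, except with probability $\delta$.

## 9 Conclusion and Outlook

A description of polynomial length suffices for Heisenberg-limited estimation of all Pauli coefficients in polynomial forward evolution time. The dependence on that length is a square root, and this exponent is optimal in the worst case. The same exponent governs the recovery of an unweighted graph from its quantum walk.

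Two gaps remain in the forward model. For all Pauli coefficients, the upper and lower bounds differ by $\sqrt n$ and logarithmic factors. For general bounded observables, Theorem 5 has $\log^2L$ where the lower bound has $\sqrt{\log L}$. It is also open which nonlinear families admit these evolution times with polynomially many gates.

## References

1. J. Castaneda and N. Wiebe. Hamiltonian learning via shadow tomography of pseudo-Choi states. arXiv:2308.13020.
2. H.-Y. Huang, Y. Tong, D. Fang and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 200403 (2023).
3. A. Bakshi, A. Liu, A. Moitra and E. Tang. Structure learning of Hamiltonians from real-time evolution. FOCS 2024.
4. A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. arXiv:2410.21635.
5. A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele and P. Sinha. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.
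6. M. Shin and Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.
7. F. Escudero Gutiérrez, J. Lee and S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.
8. R. R. Allen, M. C. Caro, Y. Chen, T. Gur and A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.
9. T. Odake, H. Kristjánsson, A. Soeda and M. Murao. Higher-order quantum transformations of Hamiltonian dynamics. arXiv:2303.09788.
10. H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050 (2020).
11. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 607 (2008).
12. F. G. Jeronimo, Q. Huang and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. Preprint (2026).
13. R. Kothari. An optimal quantum algorithm for the oracle identification problem. STACS 2014.
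14. L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47, 85 (1986).
15. E. Farhi, J. Goldstone, S. Gutmann and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A* 60, 4331 (1999).
16. R. Vershynin. *High-Dimensional Probability*, Theorem 4.4.5. Cambridge University Press (2018).
17. A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 750 (2002).
18. E. Tang and J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.
19. M. C. Caro. Learning quantum processes and Hamiltonians via the Pauli transfer matrix. arXiv:2212.04471.
20. E. He, Z. Li, N. Scully, S. Zhou and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.
21. H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro. Learning quantum states and unitaries of bounded gate complexity. *PRX Quantum* 5, 040306 (2024).
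22. R. Servedio and S. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.* 33, 1067 (2004).
23. D. Burgarth and K. Yuasa. Quantum system identification. arXiv:1104.0583.
24. L. Seveso, C. Benedetti and M. G. A. Paris. The walker speaks its graph: global and nearly-local probing of the tunnelling amplitude in continuous-time quantum walks. arXiv:1809.09211.
25. H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.* 43, 2097 (2002).

## A Proof of Lemma 15

For a finite ensemble $\{\nu_x,\omega_x\}$ with average state $\bar\omega$, the pretty good measurement has elements $\bar\omega^{-1/2}\nu_y\omega_y\bar\omega^{-1/2}$ on the support of $\bar\omega$. We use three of its properties.

- Its outcome $y$ has marginal distribution $\nu$.
- Merging its outcomes gives the pretty good measurement of the correspondingly merged ensemble.
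- Its error probability is at most twice the optimal error probability [25].

The first two follow directly from the definition.

Put $\beta=16^{-r}/(3L)$ and $\omega_x=\sigma_x^{\otimes m}$, with $m=O(r+\log L)$. By taking a median, any single $f_j(x)$ can be estimated from $\omega_x$ to error $s$ with failure probability at most $\beta$.

**The procedure for a fixed prior.** Let $x$ be drawn from a finitely supported prior $\pi$. In each of $2r+1$ rounds, measure a fresh copy of $\omega_x$ with the pretty good measurement for the current posterior. Call the outcomes $y_1,\dots,y_{2r+1}$. Each has marginal distribution $\pi$. Estimate $f_j(x)$ by the median of the values $f_j(y_t)$.

**One round.** Fix $f\in\{\pm f_1,\dots,\pm f_L\}$. We claim that for any posterior $\nu$ and any real $b$,
$$
\Pr[f(y)\le b,\ f(x)\ge b+64s]\le\tfrac1{16}\,\nu(f\ge b)+2\beta.\tag{3}
$$
Divide $[b,b+64s)$ into 32 intervals of the form $[\theta-s,\theta+s)$. One of them has mass at most $\nu(f\ge b)/32$. For its midpoint $\theta$, the individual estimator decides whether $f(x)\ge\theta$ with error probability at most $\nu(f\ge b)/32+\beta$. The pretty good measurement has at most twice this error. The event in (3) is an error for this decision, which proves the claim.

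**Several rounds.** Fix an odd multiple $a$ of $s$ and rounds $t_0<\dots<t_r$. Let
$$
q_k=\Pr[f(y_{t_0}),\dots,f(y_{t_k})\le a,\ \ f(x)\ge a+64ks].
$$
Both $x$ and $y_{t_0}$ have distribution $\pi$, and $|a|\ge s$. Hence $q_0\le\pi(|f|\ge s)$.

Condition on the history before round $t_{k+1}$ and apply (3) with $b=a+64ks$. This gives $q_{k+1}\le q_k/16+2\beta$, and therefore
$$
q_r\le16^{-r}\pi(|f|\ge s)+3\beta.
$$

Suppose that the median is at most $f(x)-(64r+2)s$. Let $a$ be the least odd multiple of $s$ that is at least the median. Then the event defining $q_r$ occurs for some set of $r+1$ rounds. There are at most $3F/s$ possible values of $a$ and at most $4^r$ such sets.

Now sum over $f=\pm f_j$, using $\sum_j\pi(|f_j|\ge s)\le B$. The total failure probability is at most
$$
\frac{6F}s\,4^r\left(16^{-r}B+3L\beta\right)\le\frac{12BF}{s\,4^r}\le\delta.
$$
Rounding each median to a nearest multiple of $s$ leaves an error of at most $67rs$.

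**Removing the prior.** The rounded outputs lie in a fixed finite set. Measurements with this outcome set form a compact convex set, and the success probability for each $x$ is linear in the measurement. By the minimax theorem, every finite subset of $\mathcal X$ has a measurement that succeeds with probability at least $1-\delta$ on each of its members. These conditions are closed, so compactness gives one measurement that succeeds with this probability for every $x\in\mathcal X$. ∎
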